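\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conditions}[theorem]{Conditions}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Order}{\mathcal{O}}
\newcommand{\lb}[1]{\underline{#1}}
\newcommand{\ub}[1]{\overline{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Asymptotically tight automatic computation\\ of Hessian matrix spectral bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
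\maketitle

\begin{abstract}
This paper gives a deterministic method that bounds the eigenvalues of the Hessian of a function $\varphi$ of $n$ variables on a hyperrectangle. Like the eigenvalue arithmetic of Schulze Darup and M\"onnigmann, it takes $\Order(n)\,N(\varphi)$ operations on real numbers, where $N(\varphi)$ is the length of a codelist for $\varphi$. Its bounds are never worse than theirs, and they satisfy the following guarantees, up to a tolerance that may be chosen exponentially small in $n$.

On every hyperrectangle, the enclosure is at most $3+\delta$ times as wide as the one that Hertz and Rohn's exponential-time method obtains from the backward mode interval Hessian. The overestimation is always of first order in the radius of the hyperrectangle. It is of second order near a point where the extreme eigenvalue is simple. If, in addition, no partial derivative of this eigenvalue vanishes there, the bound is tight on all nearby hyperrectangles. Hardness results show that neither order can be raised, and that the factor cannot be brought arbitrarily close to one.
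\end{abstract}

\section{Introduction}

We improve the method of Schulze Darup and M\"onnigmann \cite{SDM} for enclosing the spectra of Hessian matrices, without raising its order of complexity. The problem is the following. Let $\varphi$ be a smooth function on a neighborhood of a hyperrectangle $\B=[\lb x_1,\ub x_1]\times\dots\times[\lb x_n,\ub x_n]$, write $H(x)=\nabla^2\varphi(x)$, and call
\[
\lb\lambda^*=\min_{x\in\B}\lambda_{\min}(H(x)),\qquad
\ub\lambda^*=\max_{x\in\B}\lambda_{\max}(H(x))
\]
the \emph{tight} bounds. The task is to
\begin{equation}\label{eq:problem}
\text{find an interval }[\lambda]=[\lb\lambda,\ub\lambda]\text{ that contains }[\lb\lambda^*,\ub\lambda^*].
\end{equation}
We call $\lb\lambda^*-\lb\lambda$ and $\ub\lambda-\ub\lambda^*$ the \emph{overestimations}. Solutions of \eqref{eq:problem} certify convexity and supply the parameter of the $\alpha$BB underestimator in global optimization \cite{ADFN}. A branch-and-bound code solves \eqref{eq:problem} many times on shrinking hyperrectangles. It therefore needs bounds that are cheap and that become accurate as $\B$ becomes small.

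The classical approach first encloses the entries of $H(x)$ in an interval Hessian. With the backward mode of automatic differentiation (AD), this takes $\Order(n)\,N(\varphi)$ operations, where $N(\varphi)$ is the cost of one evaluation of $\varphi$. Gershgorin's criterion then gives bounds in $\Order(n^2)$ operations \cite{ADFN}. Hertz and Rohn's method \cite{Hertz,Rohn94} gives the best bounds implied by the interval Hessian, in $\Order(2^nn^3)$ operations. Between these lies Rohn's midpoint--radius bound \cite{Rohn98}. It requires the extreme eigenvalues of two dense matrices, which is more than the budget $\Order(n)\,N(\varphi)$ allows with known dense solvers if $N(\varphi)$ is close to $n$. Further bounds for interval matrices are given in \cite{NA,SW,ZO}. Hlad\'ik \cite{Hladik} retains some of the dependence between the entries by using linear parametric Hessians.

The eigenvalue arithmetic of M\"onnigmann \cite{M11} and its sparse refinement \cite{SDM} bypass the interval Hessian and take $\Order(n)\,N(\varphi)$ operations. The accuracy result proved in \cite{SDM} is that the refinement is never worse than \cite{M11}. The comparison with Hertz and Rohn's method is empirical: it is matched or beaten in about $82\,\%$ of the test cases. In the worst case, however, both \cite{SDM} and Gershgorin's criterion lose a factor that grows with $n$, even if $\B$ is a single point (see Exmp.~\ref{ex:hadamard}).

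The aim of this paper is to obtain worst-case accuracy at the same cost. Fix $\delta\in(0,1]$, let $\eps>0$ be a tolerance, and let $r$ be the largest radius of the sides of $\B$. The new method takes $\Order(n+b)\,N(\varphi)$ operations, where $b$ is the number of binary digits that corresponds to $\eps$ (see Conds.~\ref{cond}). This is $\Order(n)\,N(\varphi)$ for fixed $b$, and even for $b=\Order(n)$. The bounds have the following properties (Thm.~\ref{thm:accuracy}).
\begin{enumerate}
\item They are at least as tight as those of \cite{SDM} and of Gershgorin's criterion.
\item On every $\B$, their width is at most $3+\delta$ times that of Hertz and Rohn's bounds, plus $4\eps$. Here and in item 1 the backward mode interval Hessian is meant.
\item The overestimation is at most $2\eps+\Order(r)$. Near a point where the extreme eigenvalue is simple, it is $\Order(\eps+r^2)$.
\item If no partial derivative of that eigenvalue vanishes at the point, the overestimation is at most $2\eps$ on \emph{all} hyperrectangles near it, for all small $\eps$. No method that uses only an interval Hessian has this property, whatever its cost.
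\end{enumerate}
Item 1 is obtained simply by intersection. To our knowledge, no earlier method of order $\Order(n)\,N(\varphi)$ achieves any of items 2--4. The method also extends to multiple eigenvalues. With $\Order(n^2+nb)\,N(\varphi)$ operations, it is of second order near almost every point, for every $\varphi$.

Several underlying ideas are known. Item 2 uses the perturbation argument behind \cite{Rohn98}. Items 3 and 4 use the monotonicity test and the mean value form of interval analysis \cite{Neumaier}; sign information on eigenvectors was used to find exact eigenvalue ranges by Deif \cite{Deif} and Kolev \cite{Kolev}. The difficulty is to carry out these ideas deterministically within a budget that can be as small as $\Order(n^2)$. We do so with an explicit perturbation that rules out a breakdown of the Lanczos process, a quadratic-time estimate of a Perron root, and a backward AD sweep that encloses all partial derivatives of an eigenvalue at once. All results refer to exact arithmetic, and we report no numerical experiments.

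Sections~\ref{sec:prelim} and~\ref{sec:known} fix the notation and recall the existing bounds. The new method is developed in Sect.~\ref{sec:new}, with the main results in Sect.~\ref{sec:main}. Section~\ref{sec:limits} treats the limits of efficient methods, and Sect.~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

For an interval $[a]=[\lb a,\ub a]$, let $\wid[a]=\ub a-\lb a$ and $|[a]|=\max\{|\lb a|,|\ub a|\}$. The hyperrectangle $\B$ has midpoint $c$ and radii $r_i=(\ub x_i-\lb x_i)/2\ge0$, and $r=\max_i r_i$. The eigenvalues of a symmetric matrix are ordered as $\lambda_1\le\dots\le\lambda_n$, and we abbreviate $\lambda(x)=\lambda_1(H(x))$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the unit vectors, and $\one$ for the vector of ones. We often use Weyl's inequality $|\lambda_j(A)-\lambda_j(A')|\le\|A-A'\|$, and the fact that $\|E\|\le\|R\|$ if $|E_{ij}|\le R_{ij}$ for all $i,j$.

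As in \cite{SDM}, $\varphi$ is given by a \emph{codelist}. It starts with $y_i=x_i$ for $i\le n$ and continues with $N=N(\varphi)$ lines, each of one of the forms
\[
y_i+y_j,\quad y_iy_j,\quad y_i^{\,p},\quad 1/y_i,\quad \sqrt{y_i},\quad \exp(y_i),\quad \ln(y_i),\quad y_i+a,\quad a\,y_i.
\]
Here $y_i,y_j$ are earlier lines, $p$ is a natural number, and $a\in\R$. We assume that $n\ge2$ and that every variable is used, since unused variables only contribute the eigenvalue $0$. Hence $n\le2N$.

An \emph{operation} is one of the functions above, a comparison, or an array access. Rounding to an integer is not an operation.

We call $\B$ \emph{admissible} if the evaluation of the codelist on $\B$ in interval arithmetic only takes reciprocals of intervals that exclude $0$, and roots and logarithms of strictly positive intervals. The rules of \cite{SDM} need the same assumption. It implies that $\varphi$ is analytic near $\B$, and it passes to smaller hyperrectangles. The next two lemmas are standard.

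\begin{lemma}[interval evaluation {\cite[Sect.~2.1]{Neumaier}}]\label{lem:IA}
Let $\B_0$ be admissible for a codelist of a function $f$. There is a constant $C$ such that, for every $\B\subseteq\B_0$, the interval evaluation $[f](\B)$ contains $f(\B)$ and has width at most $Cr$.
\end{lemma}

\begin{lemma}[derivative codelists \cite{GW}]\label{lem:AD}
The product $H(x)u$ is computed by a linear program
\begin{equation}\label{eq:linear}
\xi_l=u_l\quad(l\le n),\qquad
\xi_l=\alpha_l(x)\,\xi_{i(l)}+\beta_l(x)\,\xi_{j(l)}\quad(l>n)
\end{equation}
with $\Order(N)$ lines, where $i(l),j(l)<l$ and $n$ of the lines are the outputs. The coefficients $\alpha_l,\beta_l$ have a common codelist of length $\Order(N)$. So do the $n$ functions
\begin{equation}\label{eq:g}
g_i(x,u,v)=v^T\,\partial_iH(x)\,u,\qquad i=1,\dots,n.
\end{equation}
If $\B$ is admissible for $\varphi$, it is admissible for these codelists, with arbitrary intervals for $u$ and $v$.
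\end{lemma}

Indeed, the backward mode gives a codelist for $\nabla\varphi$. Differentiating it line by line in the direction $u$ gives \eqref{eq:linear}, and the backward mode applied to $v^TH(x)u$ gives \eqref{eq:g}. The only restricted operations that differentiation adds are reciprocals of roots and of arguments of logarithms, whose intervals are positive.

We measure tolerances against the following scale. Put $s_l=1$ for $l\le n$ and
\begin{equation}\label{eq:scale}
s_l=|[\alpha_l](\B)|\,s_{i(l)}+|[\beta_l](\B)|\,s_{j(l)}\quad(l>n),
\end{equation}
and let $K$ be the largest $s_l$ among the outputs. Thus $K$ is the bound on the absolute row sums of $H(x)$ that results if all cancellation is ignored. In particular, $\|H(x)\|\le K$ on $\B$. Computing $K$ takes $\Order(N)$ operations, and $K$ does not increase when $\B$ shrinks.

\section{Existing eigenvalue bounds for Hessian matrices on hyperrectangles}\label{sec:known}

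We need only the following statement from \cite{SDM}.

\begin{theorem}[sparse eigenvalue arithmetic {\cite[Sect.~4.5]{SDM}}]\label{thm:old}
For every codelist and every admissible $\B$, the sparse eigenvalue arithmetic computes a solution $[\lambda_{\rm A}]$ of \eqref{eq:problem} in $\Order(n)\,N$ operations. This solution is contained in the one from \cite{M11}.
\end{theorem}

The \emph{backward mode interval Hessian} $[H]=[\lb H,\ub H]$ is obtained by evaluating \eqref{eq:linear} on $\B$ for $u=e_1,\dots,e_n$ and intersecting the entries $(i,j)$ and $(j,i)$. Its radius is $\Delta=(\ub H-\lb H)/2$.

For a square interval matrix $[M]$, let $\Gamma([M])$ be the smallest interval that contains all intervals
\[
[M_{jj}]+[-1,1]\sum_{l\ne j}|[M_{jl}]|.
\]
By Gershgorin's theorem, $\Gamma([M])$ contains the spectrum of every symmetric matrix in $[M]$. We set $[\lambda_{\rm G}]=\Gamma([H])$. Hertz and Rohn's interval $[\lambda_{\rm H}]$ is the smallest interval that contains the spectra of all symmetric matrices in $[H]$. It satisfies
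\begin{equation}\label{eq:HRwidth}
\wid[\lambda_{\rm H}]\ge2\|\Delta\|,
\end{equation}
because $v^T\ub Hv-v^T\lb Hv=2\|\Delta\|$ for a unit Perron vector $v$ of $\Delta$.

\section{Improved computation of eigenvalue bounds using point Hessians}\label{sec:new}

The two cheap bounds of Sect.~\ref{sec:known} can fail together, and subdividing $\B$ need not help.

\begin{example}[existing methods applied to a Hadamard form]\label{ex:hadamard}
Let $n\ge4$ be a power of two and let $F$ be the Sylvester--Hadamard matrix. It is symmetric with entries $\pm1$, and $F^2=nI$, $\tr F=0$. Let $\varphi(x)=\sum_ix_i(Fx)_i$, where $Fx$ is computed by the fast transform, so that $N=\Order(n\log n)$. Then $H(x)=2F$, and the tight bounds are $\pm2\sqrt n$.

The product rule of \cite{SDM} assigns the interval $F_{ii}+[-\sqrt n,\sqrt n]$ to the $i$th term, and the sum rule adds these intervals. On every $\B$ we therefore have
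\[
[\lambda_{\rm A}]=[-n^{3/2},n^{3/2}],\qquad[\lambda_{\rm G}]=[-2n,2n].
\]
These intervals are too wide by the factors $n/2$ and $\sqrt n$, respectively.
\end{example}

A convergent method must, in particular, find the extreme eigenvalues at a single point. We do this in Sect.~\ref{sec:point}. Sections~\ref{sec:large} and~\ref{sec:small} pass from points to hyperrectangles, and Sect.~\ref{sec:main} combines the results. The following conditions are used throughout.

\begin{conditions}\label{cond}
The function $\varphi$ is given by a codelist of length $N$, and $\B$ is admissible. A tolerance $\eps>0$ and an integer $m\in\{1,\dots,n\}$ are given, and $b$ is the least nonnegative integer with $2^{-b}K\le\eps$. The number $\delta\in(0,1]$ is fixed. Constants in operation counts depend only on $\delta$.
\end{conditions}

The integer $m$ is the largest eigenvalue multiplicity that the method will resolve. The basic version has $m=1$.

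\subsection{Eigenvalues and eigenvectors at a single point}\label{sec:point}

By Lem.~\ref{lem:AD}, $n$ steps of the Lanczos process \cite{Parlett} for $H(x)$ cost $\Order(n)\,N$ operations. If the process stops early, it may have missed the extreme eigenvalues, and restarts with orthogonalization can cost $\Order(n^3)$. Random diagonal perturbations are a known remedy \cite{MMM}. Deterministic perturbations that separate eigenvalues quantitatively have recently been found for tridiagonal matrices \cite{ZN} and, in nearly cubic time, for general matrices \cite{Colbrook}. We need no separation, only a cyclic vector, and a congruence provides one.

\begin{lemma}[an explicit cyclic vector]\label{lem:cyclic}
Let $A_0$ be an $n\times n$ matrix with entries in $\mathbb Z[1/2]$. Let $q\ge0$ be an integer, let $p>n$ be a prime, and put
\[
A=A_0+2^{-q}p^{-1}D,\qquad D=\diag(1,\dots,n).
\]
Then $\one,A\one,\dots,A^{n-1}\one$ are linearly independent.
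\end{lemma}

\begin{proof}
It suffices to treat $M=2^qpA=2^qpA_0+D$. As $p$ is odd, reduction modulo $p$ is a ring homomorphism on $\mathbb Z[1/2]$, and it maps $M$ to $D$. It therefore maps $\det(\one,M\one,\dots,M^{n-1}\one)$ to the Vandermonde determinant $\prod_{i<j}(j-i)$. This is nonzero modulo $p$.
\end{proof}

Rounding the entries of $H(x)$ would destroy the fast matrix--vector product. We round the coefficients of the program \eqref{eq:linear} instead.

\begin{lemma}[tridiagonal form of a point Hessian]\label{lem:tri}
Assume Conds.~\ref{cond} hold and let $x\in\B$. In $\Order(n+b)\,N$ operations one can compute an orthogonal matrix $Q$ and a symmetric tridiagonal matrix $T$ with
\[
\|H(x)-QTQ^T\|\le2^{-b-1}K\le\eps/2.
\]
\end{lemma}

\begin{proof}
The case $K=0$ is trivial. If $N\ge n^2$, form $H(x)$ and apply Householder's reduction, which takes $\Order(n)\,N+\Order(n^3)=\Order(n)\,N$ operations. So assume $K>0$ and $N<n^2$.

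We first rescale \eqref{eq:linear}. Replace the coefficients of line $l$ by $\alpha_l(x)s_{i(l)}/s_l$ and $\beta_l(x)s_{j(l)}/s_l$, or by zeros if $s_l=0$. By induction, $\xi_l$ is $s_l$ times the value of the new line $l$. For each output $l$, append a line that multiplies it by $s_l/K$. The new program computes $H(x)u/K$ and has $L=\Order(N)$ lines. By \eqref{eq:scale}, the absolute values of the coefficients of each line sum to at most $1$.

Let $q$ be the least integer with $(2nL+1)2^{-q}\le2^{-b-1}$. Then $q=\Order(b+\log n)$. Truncate every coefficient toward zero to a multiple of $2^{-q}$. By bisection, this takes $\Order(qN)$ operations in total. The truncated program computes $\tilde Au$ for a matrix $\tilde A$ over $\mathbb Z[1/2]$.

For $u=e_j$, all lines of the untruncated program are at most $1$ in modulus. The error in a line of the truncated program therefore exceeds the largest error in its arguments by at most $2\cdot2^{-q}$. Hence all entries of $\tilde A-H(x)/K$ are at most $2L\,2^{-q}$ in modulus. The same bound holds with $A_0=(\tilde A+\tilde A^T)/2$ in place of $\tilde A$.

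By Bertrand's postulate, a sieve finds a prime $p$ with $n<p\le2n$ in $\Order(n\log n)$ operations. The matrix $A$ of Lem.~\ref{lem:cyclic} is symmetric and satisfies
\[
\|A-H(x)/K\|\le(2nL+1)2^{-q}\le2^{-b-1}.
\]
A product with $A$ costs $\Order(N)$ operations, since $\tilde A^Tu$ is obtained by running the truncated program backward. By Lem.~\ref{lem:cyclic}, the Lanczos process for $A$ with starting vector $\one/\sqrt n$ runs for $n$ steps without breakdown. Each step uses one product with $A$ and $\Order(n)$ further operations. The process yields an orthogonal $Q$ and the tridiagonal matrix $Q^TAQ$. Take $T=K\,Q^TAQ$.
\end{proof}

\begin{lemma}[lower end of the spectrum]\label{lem:point}
Assume Conds.~\ref{cond} hold and let $x\in\B$. The following can be computed in $\Order(m(n+b))\,N$ operations:
\begin{enumerate}
\item[(i)] numbers $\mu_j$ with $|\mu_j-\lambda_j(H(x))|\le\eps$ for $1\le j\le\min\{m+1,n\}$;
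\item[(ii)] the largest $k\le m$ such that $\mu_j\le\mu_1+2\eps$ for all $j\le k$, and a matrix $V=(v_1,\dots,v_k)$ with orthonormal columns and $\|H(x)V-\mu_1V\|\le5n\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compute $Q$ and $T$ by Lem.~\ref{lem:tri}. Since $\|T\|\le2K$, bisection with Sturm sequences \cite{Parlett} finds each $\mu_j$ with $|\mu_j-\lambda_j(T)|\le\eps/2$ in $\Order(n(b+1))$ operations. This gives (i).

The tridiagonal matrix $S=T-(\mu_1-\eps)I$ is positive definite, and $\lambda_j(S)\le7\eps/2$ for $j\le k$. We construct $w_1,\dots,w_k$ successively. Let $\Pi_j$ be the orthogonal projector onto the orthogonal complement of $S^{-1}w_1,\dots,S^{-1}w_{j-1}$. Let $y=S^{-1}\Pi_je_i$ be a longest column of $S^{-1}\Pi_j$.

The range of $\Pi_j$ has dimension at least $n-j+1$. It thus contains a unit vector in the span of the first $j$ eigenvectors of $S$. Hence $\|S^{-1}\Pi_j\|\ge1/\lambda_j(S)$, and so $\|y\|\ge1/(\sqrt n\,\lambda_j(S))$. For $w_j=y/\|y\|$ we obtain
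\[
\|Sw_j\|=\|\Pi_je_i\|/\|y\|\le\tfrac72\sqrt n\,\eps.
\]
Moreover, $w_l^Ty=(\Pi_jS^{-1}w_l)^Te_i=0$ for $l<j$. The vectors $v_j=Qw_j$ are therefore orthonormal, and
\[
\|(H(x)-\mu_1I)v_j\|\le\|Sw_j\|+\eps+\eps/2\le5\sqrt n\,\eps.
\]
Passing to the Frobenius norm gives (ii). Each $v_j$ requires $\Order(n)$ tridiagonal solves, a rank-one update of the projector, and a product with $Q$. This is $\Order(n^2)=\Order(n)\,N$ operations.
\end{proof}

\subsection{Improved eigenvalue bounds for arbitrary hyperrectangles}\label{sec:large}

To bound $\|H(x)-H(c)\|$, we need the norm of a dense nonnegative matrix. Row sums can lose a factor of order $\sqrt n$, and the power method takes $\Order(n^2\log n)$ operations. We remove the logarithm by tabulation, in the manner of the ``four Russians'' method \cite{ADKF}.

\begin{lemma}[Perron root in quadratic time]\label{lem:perron}
For a symmetric nonnegative matrix $R\in\R^{n\times n}$, a number $\rho$ with $\|R\|\le\rho\le(1+\delta/2)\|R\|$ can be computed in $\Order(n^2)$ operations.
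\end{lemma}

\begin{proof}
Assume $R\ne0$. Put $q=\lceil6/\delta\rceil$, $h=\one^TR\one/(qn^2)$, and $Z_{ij}=\lceil R_{ij}/h\rceil$. Then $\sum_{i,j}Z_{ij}\le(q+1)n^2$, so repeated subtraction finds $Z$ in $\Order(n^2)$ operations. We have $R\le hZ\le R+h\one\one^T$ entrywise, and $hn\le\|R\|/q$. Hence
\[
\|R\|\le h\|Z\|\le(1+1/q)\|R\|.
\]
A nonnegative unit Perron vector $v$ of $Z$ satisfies $v^T\one\ge1$. Thus $\|Z\|^t\le\|Z^t\one\|\le\sqrt n\,\|Z\|^t$ for every $t$. Take $t=q\lceil\log_2n\rceil$ and $\rho=h\|Z^t\one\|^{1/t}$. Since $n^{1/(2t)}\le2^{1/q}\le1+1/q$ and $(1+1/q)^2\le1+\delta/2$, this $\rho$ is as required.

It remains to compute a product $Zy$ in $\Order(n^2/\log n)$ operations. Encode row $i$ as the binary word
\[
1^{Z_{i1}}\,0\,1^{Z_{i2}}\,0\cdots1^{Z_{in}}\,0,
\]
where powers denote repetition. We obtain $(Zy)_i$ by reading this word with a pointer $j$ that starts at $1$. The letter $1$ adds $y_j$ to the sum, and the letter $0$ increments $j$.

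Cut each word into pieces of length $\ell=\lceil\frac12\log_2n\rceil$, the last of which may be shorter. There are at most $(q+2)n^2/\ell+n$ pieces. The \emph{type} of a piece consists of its letters and the pointer value at its start. The types of all pieces are recorded once, in $\Order(n^2)$ operations.

At most $n2^{\ell+1}=\Order(n^{3/2})$ types occur, and the contribution of a piece depends only on its type and on $y$. Given $y$, we tabulate these contributions in $\Order(n^{3/2}\log n)$ operations. We then form $Zy$ with one look-up and one addition per piece. The total is $\Order(n^2/\log n)$.
\end{proof}

From now on, $\rho$ is the result of Lem.~\ref{lem:perron} for the matrix
\begin{equation}\label{eq:R}
R_{ij}=\max\{\ub H_{ij}-H_{ij}(c),\;H_{ij}(c)-\lb H_{ij}\},
\end{equation}
and $\mu_j$, $k$, $V$ are the results of Lem.~\ref{lem:point} at the midpoint $c$. Unlike \cite{Rohn98}, we center at $H(c)$, because the midpoint of $[H]$ need not have a fast matrix--vector product.

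\begin{lemma}[bound from the midpoint]\label{lem:first}
Assume Conds.~\ref{cond} hold. For all $x\in\B$,
\begin{equation}\label{eq:rho}
\|H(x)-H(c)\|\le\rho\le(2+\delta)\|\Delta\|.
\end{equation}
The number $\ell_1=\mu_1-\eps-\rho$ satisfies $0\le\lb\lambda^*-\ell_1\le\rho+2\eps$.
\end{lemma}

\begin{proof}
We have $|H_{ij}(x)-H_{ij}(c)|\le R_{ij}\le2\Delta_{ij}$, which gives \eqref{eq:rho}. By Weyl's inequality, $\lambda(c)-\rho\le\lb\lambda^*\le\lambda(c)$. The claim follows from $|\mu_1-\lambda(c)|\le\eps$.
\end{proof}

\subsection{Improved eigenvalue bounds for small hyperrectangles}\label{sec:small}

If $\B$ is small compared with a gap in the spectrum, the relevant eigenvectors can be enclosed on all of $\B$. Put
\begin{equation}\label{eq:gap}
\sigma=\rho+5n\eps,\qquad\gamma=\mu_{k+1}-\mu_1-\eps-\rho,
\end{equation}
with $\gamma=\infty$ if $k=n$. If $\sigma<\gamma$, we define
\begin{equation}\label{eq:v}
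\tau=2\sigma/\gamma,\qquad[v_j]=v_j+[-\tau,\tau]^n\quad(j=1,\dots,k).
\end{equation}
The next lemma is a version of the Davis--Kahan estimate \cite{DK}.

\begin{lemma}[enclosure of an invariant subspace]\label{lem:subspace}
Assume Conds.~\ref{cond} hold and $\sigma<\gamma$. Let $x\in\B$, and let $E$ be spanned by orthonormal eigenvectors for the $k$ smallest eigenvalues of $H(x)$. Then $E$ has an orthonormal basis $u_1,\dots,u_k$ with $u_j\in[v_j]$.
\end{lemma}

\begin{proof}
If $k=n$, take $u_j=v_j$. Otherwise let $P$ be the orthogonal projector onto $E$. The matrix $H(x)-\mu_1I$ commutes with $P$, and by \eqref{eq:rho} its eigenvalues on $E^\perp$ are at least $\gamma$. Therefore
\[
\gamma\,\|(I-P)V\|\le\|(H(x)-\mu_1I)V\|\le\sigma.
\]
With $s=\sigma/\gamma<1$, the eigenvalues of $V^TPV$ lie in $[1-s^2,1]$. The columns of $U=PV(V^TPV)^{-1/2}$ form an orthonormal basis of $E$, and
\[
\|U-V\|\le\|I-(V^TPV)^{1/2}\|+\|(I-P)V\|\le1-\sqrt{1-s^2}+s\le\tau.\qedhere
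\]
\end{proof}

For $i=1,\dots,n$, define a $k\times k$ interval matrix $[G_i]$ and an interval $[d_i]$ by
\begin{equation}\label{eq:d}
[G_i]_{jl}=[g_i](\B,[v_j],[v_l]),\qquad[d_i]=\Gamma([G_i]).
\end{equation}
For each pair $(j,l)$, one evaluation of the codelist \eqref{eq:g} serves all $i$. Let $\J=\{i\mid\lb d_i<0<\ub d_i\}$, and define $\hat x\in\B$ by
\begin{equation}\label{eq:xhat}
\hat x_i=\begin{cases}c_i&\text{if }i\in\J,\\ \lb x_i&\text{if }\lb d_i\ge0,\\ \ub x_i&\text{otherwise.}\end{cases}
\end{equation}
Finally, use Lem.~\ref{lem:point} at $\hat x$ to find $\hat\mu$ with $|\hat\mu-\lambda(\hat x)|\le\eps$, and put
\begin{equation}\label{eq:l2}
\ell_2=\hat\mu-\eps-\sum_{i\in\J}|[d_i]|\,r_i.
\end{equation}

\begin{lemma}[bound from monotonicity]\label{lem:second}
Assume Conds.~\ref{cond} hold and $\sigma<\gamma$. Then
\[
0\le\lb\lambda^*-\ell_2\le2\eps+\sum_{i\in\J}r_i\wid[d_i].
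\]
\end{lemma}

\begin{proof}
Let $x\in\B$ and $x(t)=\hat x+t(x-\hat x)$. The function $f(t)=\lambda(x(t))$ is Lipschitz on $[0,1]$, so it is the integral of its derivative. Let $t_0\in(0,1)$ be a point of differentiability, and apply Lem.~\ref{lem:subspace} at $x(t_0)$. The space $E$ contains a unit eigenvector $u=\sum_ja_ju_j$ for the eigenvalue $f(t_0)$. The function $u^TH(x(t))u-f(t)$ is nonnegative and vanishes at $t_0$. Hence
\[
f'(t_0)=\sum_{i=1}^n(x_i-\hat x_i)\;u^T\partial_iH(x(t_0))\,u.
\]
The symmetric matrix $G_i$ with entries $u_l^T\partial_iH(x(t_0))u_j$ belongs to $[G_i]$, and $\|a\|=1$. Thus $u^T\partial_iH(x(t_0))u=a^TG_ia\in[d_i]$. By \eqref{eq:xhat}, the terms with $i\notin\J$ are nonnegative, and each remaining term is at least $-|[d_i]|r_i$. Integration gives
\[
\lambda(x)\ge\lambda(\hat x)-\sum_{i\in\J}|[d_i]|\,r_i\ge\ell_2.
\]
This is the first inequality. The second follows from $\lb\lambda^*\le\lambda(\hat x)\le\hat\mu+\eps$ and from $|[d_i]|\le\wid[d_i]$ for $i\in\J$.
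\end{proof}

\subsection{Computation, accuracy, and complexity of the improved bounds}\label{sec:main}

We now assemble the method. It makes no assumption on the spectrum, since the condition $\sigma<\gamma$ is checked at run time.

\begin{theorem}[algorithm for the improved eigenvalue bounds]\label{thm:algorithm}
Assume Conds.~\ref{cond} hold. The following deterministic algorithm returns a solution $[\lambda]$ of \eqref{eq:problem}.
\begin{enumerate}
\item Compute $[\lambda_{\rm A}]$, $[H]$, and $[\lambda_{\rm G}]$.
\item Compute $H(c)$ and $\rho$ according to \eqref{eq:R} and Lem.~\ref{lem:perron}.
\item Compute $\mu_j$, $k$, and $V$ at $c$ by Lem.~\ref{lem:point}, and set $\ell_1=\mu_1-\eps-\rho$.
\item If $\sigma<\gamma$ in \eqref{eq:gap}, compute $\ell_2$ from \eqref{eq:v}--\eqref{eq:l2}. Otherwise set $\ell_2=-\infty$.
\item Repeat steps 3 and 4 with $-H$ and $-g_i$ in place of $H$ and $g_i$. Call the results $\ell_1'$ and $\ell_2'$.
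\item Set $\lb\lambda=\max\{\lb\lambda_{\rm A},\lb\lambda_{\rm G},\ell_1,\ell_2\}$ and $\ub\lambda=\min\{\ub\lambda_{\rm A},\ub\lambda_{\rm G},-\ell_1',-\ell_2'\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every candidate in step 6 is a valid bound, by Sect.~\ref{sec:known} and by Lems.~\ref{lem:first} and~\ref{lem:second} applied to $\varphi$ and $-\varphi$.
\end{proof}

\begin{definition}[regular point]
A point $x^*$ is \emph{$m$-regular} if the smallest eigenvalue of $H(x)$ has the same multiplicity for all $x$ near $x^*$, and this multiplicity is at most $m$.
\end{definition}

A point is $1$-regular exactly if the smallest eigenvalue is simple there.

\begin{theorem}[accuracy of the improved method]\label{thm:accuracy}
Assume Conds.~\ref{cond} hold, and let $[\lambda]$ be the result of Thm.~\ref{thm:algorithm}.
\begin{enumerate}
\item[(a)] We have $[\lambda]\subseteq[\lambda_{\rm A}]\cap[\lambda_{\rm G}]$.
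\item[(b)] Both overestimations are at most $(2+\delta)\|\Delta\|+2\eps$, and
\[
\wid[\lambda]\le(3+\delta)\wid[\lambda_{\rm H}]+4\eps.
\]
\item[(c)] Let $\B_0$ be admissible. There is a constant $C$ such that both overestimations are at most $2\eps+Cr$ for all $\B\subseteq\B_0$ and all $\eps$.
\item[(d)] Let $x^*\in\B_0$ be $m$-regular. Then $\lambda(x)$ is smooth near $x^*$. There are $C,\theta>0$ such that, for all $\eps\le\theta$ and all $\B\subseteq\B_0\cap(x^*+[-\theta,\theta]^n)$,
\begin{equation}\label{eq:local}
0\le\lb\lambda^*-\lb\lambda\le2\eps+C\,(r+\eps)\sum_{i:\;\partial_i\lambda(x^*)=0}r_i.
\end{equation}
In particular, the overestimation is $\Order(\eps+r^2)$, and it is at most $2\eps$ if no $\partial_i\lambda(x^*)$ vanishes. The corresponding statement holds for the largest eigenvalue and $\ub\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) holds by step 6. The first claim in (b) is Lem.~\ref{lem:first}. It implies
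\[
\wid[\lambda]\le(\ub\lambda^*-\lb\lambda^*)+(2+\delta)\cdot2\|\Delta\|+4\eps.
\]
The second claim follows from $\ub\lambda^*-\lb\lambda^*\le\wid[\lambda_{\rm H}]$ and \eqref{eq:HRwidth}. Part (c) follows from (b), since $\|\Delta\|=\Order(r)$ by Lem.~\ref{lem:IA}.

For (d), let $k^*$ be the multiplicity at $x^*$. On a neighborhood of $x^*$ we have $\lambda_{k^*+1}(H(x))-\lambda(x)\ge\gamma_0$ for some $\gamma_0>0$. If $k^*=n$, all statements about this gap are omitted. The orthogonal projector $P(x)$ onto the lowest eigenspace is a contour integral of the resolvent, so it is smooth. Hence $\lambda=\tr(HP)/k^*$ is smooth. Differentiating $HP=\lambda P$ and multiplying by $P$ from the left gives
\begin{equation}\label{eq:HF}
P\,\partial_iH\,P=(\partial_i\lambda)\,P.
\end{equation}

Let $\theta$ be small. The constants implied below do not depend on $\B$ or $\eps$. We have $\mu_j-\mu_1\le2\eps$ for $j\le k^*$, and $\mu_{k^*+1}-\mu_1\ge\gamma_0-2\eps>2\eps$. Step 3 therefore finds $k=k^*$. By \eqref{eq:rho}, $\rho=\Order(r)$, so $\sigma=\Order(r+\eps)$ and $\gamma\ge\gamma_0/2$. The test in step 4 thus succeeds, and $\tau=\Order(r+\eps)$.

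The arguments in \eqref{eq:d} lie in the fixed admissible hyperrectangle $\B_0\times[-3,3]^{2n}$. By Lem.~\ref{lem:IA}, all entries of $[G_i]$ have width $\Order(r+\eps)$. By Lem.~\ref{lem:subspace} at $x=c$ and by \eqref{eq:HF}, $[G_i]$ contains the matrix $\partial_i\lambda(c)\,I$. Consequently
\[
[d_i]\subseteq\partial_i\lambda(c)+\Order(r+\eps)\,[-1,1].
\]
Thus $\wid[d_i]=\Order(r+\eps)$. If $\partial_i\lambda(x^*)\ne0$, then $0\notin[d_i]$ for small $\theta$, and hence $i\notin\J$. Lemma~\ref{lem:second} now gives \eqref{eq:local}. The statement for $\ub\lambda$ follows by passing to $-\varphi$.
\end{proof}

The hypotheses in (d) are mild, as Lem.~\ref{lem:generic} in the appendix shows. For every $\varphi$, almost every point is $n$-regular. After a generic perturbation of $\varphi$ by $\Order(n)$ codelist lines, almost every point is $1$-regular and has no vanishing $\partial_i\lambda$.

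We illustrate the theorem with two examples.

\begin{example}[improved method applied to Exmp.~\ref{ex:hadamard}]
Here $\Delta=0$ and $K=2n$. By (b), the new bounds are within $2\eps$ of the tight bounds $\pm2\sqrt n$ on every $\B$. The choice $b=n$ allows $\eps=2n\,2^{-n}$.
\end{example}

\begin{example}[comparison with Hertz and Rohn's method]
Let $\varphi=s^2/2+s^3/6+t^3/12$, where $s=x_1+x_2$ and $t=x_1-x_2$. Let $\B=[-r,r]^2$ with $r\le1/4$. Then
\[
H(x)=\begin{pmatrix}1+s+t/2&1+s-t/2\\1+s-t/2&1+s+t/2\end{pmatrix}
\]
has the eigenvalues $t$ and $2+2s$, and the tight interval is $[-2r,2+4r]$. The rules of \cite{SDM} give
\[
[\lambda_{\rm A}]=[0,2]+[-4r,4r]+[-2r,2r]=[-6r,2+6r].
\]
Each entry of $H(x)$ ranges over $[1-2r,1+2r]$. Every interval Hessian therefore contains the matrix with diagonal entries $1-2r$ and off-diagonal entries $1+2r$, which has the eigenvalue $-4r$. So Hertz and Rohn's method overestimates by at least $2r$, even if the ranges of all entries are known exactly.

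Both eigenvalues are simple at the origin, and none of their partial derivatives vanishes. By (d), both new bounds are within $2\eps$ of the tight ones for all sufficiently small $r$ and $\eps$.
\end{example}

\begin{theorem}[numerical complexity of the improved method]\label{thm:complexity}
Assume Conds.~\ref{cond} hold. The algorithm of Thm.~\ref{thm:algorithm} takes $\Order(m(n+b))\,N(\varphi)$ operations in the worst case. For $b=\Order(n)$, this is $\Order(n)\,N(\varphi)$ if $m$ is fixed, and $\Order(n^2)\,N(\varphi)$ if $m=n$.
\end{theorem}

\begin{proof}
Recall that $n\le2N$. Steps 1 and 2 take $\Order(n)\,N+\Order(n^2)$ operations, by Thm.~\ref{thm:old} and Lems.~\ref{lem:AD} and~\ref{lem:perron}. Steps 3--5 use Lem.~\ref{lem:point} at most four times. They also evaluate the codelist \eqref{eq:g} at most $2m^2$ times, and they spend $\Order(nm^2)$ operations on \eqref{eq:d}--\eqref{eq:l2}. These last two contributions amount to $\Order(m^2)\,N$, and $m^2\le mn$.
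\end{proof}

If another interval Hessian is available, for instance the forward mode one, it can be intersected with $[H]$ in step 1. Parts (a) and (b) of Thm.~\ref{thm:accuracy} then hold for it as well. The cost of computing it is not included in Thm.~\ref{thm:complexity}.

\section{Limits on the accuracy of efficient methods}\label{sec:limits}

Computing tight bounds is NP-hard already for cubic polynomials \cite{AH}. We adapt the Max-Cut reductions that are customary in this area \cite{AH,Nemirovski,Rohn94} to the three approximate guarantees of Thm.~\ref{thm:accuracy}. In this section, an \emph{efficient method} solves \eqref{eq:problem} for rational polynomials of degree at most three, written term by term, on rational hyperrectangles, in polynomial time on a Turing machine. We denote the encoding length of $\varphi$ by $\langle\varphi\rangle$.

\begin{proposition}[limits on the factor and on the orders]
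Assume $\mathrm P\ne\mathrm{NP}$.
\begin{enumerate}
\item[(i)] There is an $\alpha_0>0$ such that no efficient method guarantees $\wid[\lambda]\le(1+\alpha_0)\wid[\lambda_{\rm H}]$.
\item[(ii)] Let $\alpha>0$ and let $q$ be a polynomial. No efficient method guarantees $\lb\lambda^*-\lb\lambda\le2^{q(\langle\varphi\rangle)}r^{1+\alpha}$ for all $\B$ with midpoint $0$ and $r\le2^{-q(\langle\varphi\rangle)}$.
\item[(iii)] If the smallest eigenvalue of $H(0)$ is required to be simple, then (ii) holds with $r^{2+\alpha}$ in place of $r^{1+\alpha}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider a $3$-regular graph with $\nu$ vertices, edge set $\mathcal E$, and Laplacian $L$. The spectrum of $L$ lies in $[0,6]$. Put
\[
\kappa=\max_{y\in[-1,1]^\nu}y^TLy=\max_{y\in\{-1,1\}^\nu}\sum_{ij\in\mathcal E}(y_i-y_j)^2.
\]
This integer is four times the size of a maximum cut, so $3\nu\le\kappa\le6\nu$. There is an $\eta>0$ such that approximating $\kappa$ within the factor $1+\eta$ is NP-hard \cite{BK}.

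(i) Fix an integer $M>6$. Let $\varphi(y,w)=\frac12\sum_{i,j}(L_{ij}+w_{ij})y_iy_j$, and let $\B$ be given by $y=0$ and $|w_{ij}|\le M/\nu$. Apart from zero rows and columns, the Hessians on $\B$ are exactly the matrices $L+E$ with $E=E^T$ and $|E_{ij}|\le M/\nu$. The interval Hessian describes the same set, because all contributions with a factor $y_i$ vanish and the $w_{ij}$ enter the others linearly with positive coefficients. Hence $[\lambda_{\rm H}]$ is tight, its width is at most $2M+6$, and
\[
\ub\lambda^*=\max_{\|v\|=1}\Bigl(v^TLv+\frac M\nu\|v\|_1^2\Bigr)=\max_{u\in\{\pm\nu^{-1/2}\}^\nu}\lambda_{\max}(L+Muu^T).
\]
If the component of a unit vector $v$ orthogonal to $u$ has norm $t$, then
\[
v^T(L+Muu^T)v\le M+u^TLu+12t-(M-6)t^2\le M+u^TLu+\frac{36}{M-6}.
\]
Together with the choice $v=u$, this gives $0\le\ub\lambda^*-M-\kappa/\nu\le36/(M-6)$. A method as in (i) would therefore satisfy
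\[
0\le(\ub\lambda-M)-\frac\kappa\nu\le\frac{36}{M-6}+\alpha_0(2M+6).
\]
Choose first $M$ and then $\alpha_0$ so that the right-hand side is below $3\eta$. Then $\nu(\ub\lambda-M)$ approximates $\kappa$ within the factor $1+\eta$.

(ii) Let $\varphi(y,s,w)=s\sum_{ij\in\mathcal E}w_{ij}(y_i-y_j)$, and let $\B$ be given by $y\in[-r,r]^\nu$, $s=0$, $w=0$. On $\B$, the only nonzero second derivatives are $\partial_s\partial_{w_{ij}}\varphi=y_i-y_j$. The eigenvalues are thus $0$ and $\pm\sqrt{y^TLy}$, and $\lb\lambda^*=-r\sqrt\kappa$. A method as in (ii) determines $\sqrt\kappa$ up to an error of $2^{q(\langle\varphi\rangle)}r^\alpha$. For a suitable $r$ of polynomial encoding length, this determines the integer $\kappa$.

(iii) Subtract $s^2/2$ from the function in (ii). The smallest eigenvalue of $H(0)$ is now $-1$, and it is simple. On the same $\B$,
\[
\lb\lambda^*=-\tfrac12\bigl(1+\sqrt{1+4r^2\kappa}\bigr)=-1-r^2\kappa+\Order(r^4\kappa^2).
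\]
An error of at most $2^{q(\langle\varphi\rangle)}r^{2+\alpha}$ again determines $\kappa$ for a suitable $r$ of polynomial encoding length.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The order $\Order(n)\,N(\varphi)$ of the eigenvalue arithmetic in \cite{SDM} is compatible with worst-case accuracy. Up to the tolerance, the new bounds are within a constant factor of Hertz and Rohn's on every hyperrectangle, they converge to the tight bounds for every function, and they are tight near generic points.

The operation count relies on exact arithmetic in Lem.~\ref{lem:tri}, and we do not claim that the Lanczos process used there is stable in floating-point arithmetic. An implementation can use Householder's reduction instead, which adds $\Order(n^3)$ operations. Two questions remain open. One is the best constant that can replace $3+\delta$ at this cost. The other is whether second-order accuracy near almost every point can be reached for every $\varphi$ with $\Order(n)\,N(\varphi)$ operations, rather than $\Order(n^2)\,N(\varphi)$.

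\appendix
\section{Supplementary results}

\begin{lemma}[prevalence of regular points]\label{lem:generic}
Let $\B_0$ be admissible for $\varphi$.
\begin{enumerate}
\item[(i)] Almost every point of $\B_0$ is $n$-regular.
\item[(ii)] For almost every $(a_0,a,a')\in\R\times\R^n\times\R^n$, the function
\[
\varphi(x)+a_0(\one^Tx)^2+\sum_{i=1}^n(a_ix_i^2+a_i'x_i^3)
\]
has the following property at almost every point of $\B_0$: the smallest eigenvalue of its Hessian is simple, and no partial derivative of this eigenvalue vanishes.
\end{enumerate}
The same holds for the largest eigenvalue.
\end{lemma}

\begin{proof}
(i) Take a connected open neighborhood of $\B_0$ on which $\varphi$ is analytic. Let $d$ be the largest number of distinct eigenvalues of $H(x)$ on it. The Gram determinant of $I,H(x),\dots,H(x)^{d-1}$ in the trace inner product is analytic, and it is nonzero exactly where $H(x)$ has $d$ distinct eigenvalues. Its zero set thus has measure zero. Near any other point, no eigenvalue can split, since this would produce more than $d$ distinct eigenvalues. All multiplicities are therefore locally constant there.

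(ii) Let $D=\diag(1,\dots,n)$. No eigenvector $u$ of $D+\one\one^T$ has a zero component. Indeed, $u_i=0$ forces $\one^Tu=0$. Then $u$ is an eigenvector of $D$, hence a multiple of some $e_j$, which contradicts $\one^Tu=0$. For a symmetric matrix $M$, the absence of eigenvectors with $u_i=0$ is equivalent to
\[
\det(e_i,Me_i,\dots,M^{n-1}e_i)\ne0,
\]
and it implies that the spectrum is simple.

Fix $x$, and use $h_i=2a_i+6a_i'x_i$ as coordinates in place of the $a_i$. The perturbed Hessian at $x$ is $M=H(x)+\diag(h)+2a_0\one\one^T$. Each determinant above is a polynomial in $(h,a_0)$. Its homogeneous part of degree $n(n-1)/2$ is nonzero at $h=(1,\dots,n)$, $a_0=1/2$. For almost every $(h,a_0)$, the smallest eigenvalue of $M$ is therefore simple, and its unit eigenvector $u$ has no zero component.

The $i$th partial derivative of this eigenvalue is $u^T\partial_iH(x)u+6a_i'u_i^2$. For fixed $(h,a_0)$, it is nonzero for almost every $a'$. The pairs of parameters and points with the required property form an open set, so Fubini's theorem completes the proof.
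\end{proof}

\end{document}
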